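\documentclass[prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Qtw}{\mathcal{Q}_{\leftrightarrow}}
\newcommand{\cQtw}{\underline{\mathcal{Q}}_{\leftrightarrow}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bK}{\mathbf{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{An unconditional separation for the computational two-way quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The computational two-way quantum capacity is the rate at which a channel carries qubits when classical communication is free but only polynomially many channel uses and gates are allowed. Meyer \emph{et al.} showed that, if quantum-secure one-to-one one-way functions exist, it can vanish for an efficient channel of large unbounded capacity. We prove such a separation with no assumption. We construct an explicit channel of polynomial complexity, with $n$ input and $O(n^{3/2})$ output qubits, whose two-way quantum capacity is at least $n/2-O(\sqrt n\log^2 n)$ and whose computational capacity is zero. Polynomially many uses do not yield a single good ebit, even with unlimited computation. The fraction one half is a threshold. For efficiently Choi-stretchable channels of polynomial complexity, in the nonuniform circuit model, a separation with capacity $n/2+1/\poly(n)$ exists if and only if EFI pairs exist. In that case, with polynomially many output qubits, the capacity can be $n-2^{-n}$.
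\end{abstract}

\maketitle

A quantum channel assisted by two-way classical communication transmits qubits at the rate at which it can establish entanglement~\cite{BDSW}. This rate, the two-way quantum capacity, is defined by a limit that allows any number of channel uses and any local operations. For a channel on many qubits, the limit may be far from anything a feasible protocol can reach. Computational entanglement theory~\cite{ABV,Leone} studies such gaps by keeping all resources polynomial in the number of qubits.

Meyer, Rizzo, Raza, Leone, Jerbi and Eisert~\cite{Meyer} brought this viewpoint to channels by defining the \emph{computational} two-way quantum capacity. Their main theorem gives, for each $\delta>0$, an efficient $n$-qubit dephasing channel with capacity at least $n-O(n^\delta)$ and computational capacity zero. It assumes quantum-secure one-to-one one-way functions. Utsumi, Rizzo, Takagi and Leone~\cite{Utsumi} have since obtained zero-rate separations for distillation from mixed states. Their unconditional examples use Haar-random ingredients and need not be efficiently preparable, while their efficient examples assume the hardness of learning with errors. There is reason to expect that efficient examples need an assumption. Efficiently preparable pseudoentanglement, in the sense of Ref.~\cite{GE}, is equivalent to the existence of EFI pairs~\cite{GE,Ryzov}, the primitive underlying quantum commitments~\cite{BCQ}. The hardness of decoding is closely tied to the same primitive~\cite{Brakerski,Bostanci}.

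In this work, we show that no assumption is needed as long as the capacity stays slightly below half of the input size. Theorem~\ref{thm:main} gives an explicit efficient channel on $n$ input qubits with capacity at least $n/2-o(n)$ and computational capacity zero. The channel is useless for up to $2^{n^{1/2-\delta}}$ uses, for any $\delta\in(0,1/2)$ fixed in advance, even to parties who know its circuit and have unlimited computing power. Theorem~\ref{thm:threshold} explains why the construction stops at one half. Among the efficiently Choi-stretchable channels studied in Ref.~\cite{Meyer}, an efficient example noticeably above $n/2$ exists exactly when EFI pairs do. Unlike dephasing channels, our channels have more output than input qubits. With equal numbers $N$ of input and output qubits, we obtain an unconditional separation of $\Omega(N)$ from zero.

The mechanism is that each channel use contains many ebits, which are released on payment of a few. Once started, the process sustains itself, but starting it takes superpolynomially many uses. The ingredients have a long history. We use data hiding in Bell and Werner states~\cite{DLT,EW}, the locking of classical information~\cite{DHLST,FHS}, and scrambling followed by discarding, as in retro-correctable and rocket channels~\cite{BDSS,SS}. Reinvesting distilled ebits goes back to the breeding protocol~\cite{BBPSSW}, and Philip and Streltsov used a replenished quantum memory to defeat data hiding~\cite{PS}. It is also known that the coherent information can need arbitrarily many uses to detect unassisted capacity~\cite{Cubitt}, and that asymptotic two-way distillation rates can be locked~\cite{Locking}. Our main technical contribution is a bound showing that no two-way protocol on a limited number of copies can get the process started.
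\smallskip

{\bf Computational capacities.}
Logarithms are binary, so that capacities are in qubits and not in the nats of Ref.~\cite{Meyer}. We write $\phi_M$ for the maximally entangled state of Schmidt rank $M$, $\pi$ for a maximally mixed state, and $J_\Phi$ for the normalized Choi state of a channel $\Phi$. Complexity counts two-qubit gates, with free ancillas in $\ket0$ and free discarding. Circuits may depend arbitrarily on $n$.

Let $\Qtw^\epsilon(\Phi^{[t]};g)$ be the largest $\log M$ such that $t$ uses of $\Phi$, interleaved with local operations and classical communication (LOCC) of complexity at most $g$, simulate the $M$-dimensional identity with worst-case fidelity at least $1-\epsilon$, reference systems included. The usual capacity $\Qtw(\Phi)$ is the asymptotic rate with no gate limit. Its computational version is~\cite{Meyer}
\begin{align}\label{eq:def}
\cQtw(\Phi_n):\simeq\lim_{\epsilon\to0}\lim_{\ell\to\infty}\liminf_{k\to\infty}
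\frac{\Qtw^\epsilon(\Phi_n^{[n^k]};n^{k\ell})}{n^k}.
\end{align}
Here $\simeq$ and $\gtrsim$ compare functions of $n$ up to negligible terms. The only property of these limits that we use is that they preserve such comparisons with a fixed function. A code with $M\ge2$ can transmit half of an ebit. Hence $\cQtw(\Phi_n)\simeq0$ whenever every efficient protocol produces $\phi_2$ with fidelity at most $1/2+o(1)$.

A channel is \emph{efficiently Choi-stretchable} if it can be simulated by efficient LOCC from one copy of its Choi state~\cite{Meyer}. Its capacity $\Qtw$ then equals the distillable entanglement $E_D$ of that state~\cite{BDSW,PLOB}. A standard use of teleportation lets us work with states throughout.

\begin{lemma}[Adding a Pauli flag]\label{lem:flag}
For a channel $\Psi$ with $n$ input qubits, define
\begin{align}
\Psi^\sharp[\rho]=4^{-n}\sum_P \ket P\!\bra P\otimes\Psi[P\rho P],
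\end{align}
where $P$ runs over the $n$-qubit Pauli operators. One use of $\Psi^\sharp$ and one copy of $J_\Psi$ simulate each other by efficient LOCC. The channel $\Psi^\sharp$ is efficiently Choi-stretchable, and $\Qtw(\Psi^\sharp)=E_D(J_\Psi)$.
\end{lemma}
\begin{proof}
If Alice measures her input and her half of $J_\Psi$ in the Bell basis and sends the outcome to Bob, they implement $\Psi^\sharp$. Conversely, one use of $\Psi^\sharp$ prepares $J_{\Psi^\sharp}$. This state becomes $J_\Psi$ when Bob announces $P$ and Alice applies $P^{\mathsf T}$.
\end{proof}

{\bf A channel that pays for its own key.}
Our channel has three layers. The data are scrambled with a long key $K$, the long key is locked with a short key $y$, and the short key is hidden from LOCC.

For the first layer, let $A$ consist of $a+r$ qubits, and put $D=2^a$ and $R=2^r$. Given unitaries $U_K$ on $A$, let $\Lambda_K$ apply $U_K$ and discard $r$ qubits, leaving a register $Q$ of $a$ qubits. Its deviation from complete depolarization is
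\begin{align}
\Delta_K[X]=\Lambda_K[X]-\Tr[X]\,\I/D.
\end{align}

\begin{lemma}[Scrambling many inputs]\label{lem:scramble}
Let $D\le R$, and let $p\ge2$ be even with $2p^2\le DR$. There are circuits $U_K$, indexed by $K\in\{0,1\}^v$ with $v=O(p(a+r))$ and computable in time $\poly(p,a+r)$, with the following property. For every $u\ge1$, every state $\alpha$ on $A_1\cdots A_u$ and a further finite-dimensional system, and independent uniform $K_1,\dots,K_u$,
\begin{align}
\E\,\big\|D^u(\Delta_{K_1}\otimes\dots\otimes\Delta_{K_u}\otimes\id)[\alpha^{\mathsf T_A}]\big\|_\infty\le\eta^u .
\end{align}
Here $\mathsf T_A$ transposes $A_1\cdots A_u$, and $\eta=4pD^{1/p}\sqrt{D/R}$.
\end{lemma}

The second layer combines mutually unbiased bases with a randomness extractor, following Fawzi, Hayden and Sen~\cite{FHS}.

\begin{lemma}[Locking a long key]\label{lem:lock}
Let $s\ge1$ and $v\ge2s$ be integers. For some $\kappa=O(s+\log v)$ there are orthonormal bases $\{\ket{\psi_{y,x}}\}_x$ of a $4v$-qubit register $L$, indexed by $y\in\{0,1\}^\kappa$, and a function $K(y,x)\in\{0,1\}^v$, with the following property. Take any state of $L_1\cdots L_t$, choose independent uniform $y_i$, and measure $L_i$ in basis $y_i$ with outcome $x_i$. Then $(K(y_i,x_i))_{i\le t}$ is within total variation distance $3t\,2^{-3s}$ of uniform. The basis changes and the function are computable in time $\poly(v)$.
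\end{lemma}

Both lemmas are proved in the end matter. We now fix a security parameter $s$ and an even integer $p$ with
\begin{align}\label{eq:range}
\log n\le s\le c_0\sqrt n,\qquad 2\le p\le n,
\end{align}
where $s$ is an integer and $c_0>0$ is a small absolute constant. By padding the keys with unused bits, we can take $v=c_1pn$ and $\kappa=c_2s$ for absolute integer constants $c_1,c_2$. Set
\begin{align}\label{eq:params}
\begin{split}
&b=\lceil\sqrt n\,\rceil,\qquad h=4b,\qquad d=2^h,\\
&a=\Big\lfloor\frac{p\,(n-\kappa h-6sb)}{2p+2}\Big\rfloor,\qquad r=n-\kappa h-a .
\end{split}
\end{align}
For small $c_0$ and large $n$ we have $s\le b$, $\kappa h<a\le n/2$ and $a+r\ge n/2$. Moreover $r\ge a+2a/p+6sb$. Thus both lemmas apply, and
\begin{align}\label{eq:eta}
\eta\le4p\,2^{-3sb}\le2^{2+s-3sb}.
\end{align}

\begin{definition}[The channel]\label{def:channel}
The $n$ input qubits of $\Psi_n$ are divided into $A$ and registers $G_1,\dots,G_\kappa$ of $h$ qubits each. The channel acts as follows.
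\begin{enumerate}
\item It applies an independent uniform Pauli operator to each $G_j$ and outputs the result as $H_j$. Let the $j$th bit of $y$ be the parity of the number of $Y$ factors in this operator.
\item It draws a uniform $x$ and outputs $\ket{\psi_{y,x}}$ in $L$.
\item It applies $\Lambda_{K(y,x)}$ to $A$ and outputs $Q$.
\end{enumerate}
All random choices are then discarded. We set $\Phi_n=\Psi_n^\sharp$ and $J=J_{\Psi_n}$.
\end{definition}

In the state $J$, Alice holds $AG$ and Bob holds $QHL$. A little entanglement opens all three layers.

\begin{lemma}[Lower bound on the unbounded capacity]\label{lem:rate}
An efficient LOCC protocol converts one copy of $J$ and $\kappa h$ ebits into $a$ ebits without error. Without any initial entanglement,
\begin{align}
\Qtw(\Phi_n)=E_D(J)\ge a-\kappa h.
\end{align}
\end{lemma}
\begin{proof}
Alice teleports $G$ to Bob. Bell measurements on the pairs $G_jH_j$ tell him the Pauli operators, and hence $y$. He measures $L$ in basis $y$, learns $x$, and announces $K=K(y,x)$. The registers $AQ$ are now in the state
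\begin{align}\label{eq:choiK}
J_{\Lambda_K}=(U_K^{\mathsf T}\otimes\I)(\phi_D\otimes\pi)(U_K^{\mathsf T}\otimes\I)^\dagger,
\end{align}
where $\pi$ occupies $r$ of Alice's qubits. She undoes $U_K^{\mathsf T}$ and they share $\phi_D$.

With no entanglement to spend, Bob can simply act as if $y=0$. By Eq.~\eqref{eq:werner} below, each bit of $y$ is zero with probability $(1+1/d)/2$. The output therefore has fidelity at least $2^{-\kappa}>1/D$ with $\phi_D$, and every such state is distillable~\cite{HH}. So for each $\epsilon>0$, finitely many copies of $J$ supply $\kappa h$ ebits up to trace distance $\epsilon$. From then on, the parties run the exact protocol on one copy after another, each time setting aside $\kappa h$ of its output ebits for the next. The total error remains at most $\epsilon$, and the rate tends to $a-\kappa h$.
\end{proof}

{\bf Unconditional separation of the two capacities.}
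Showing that few copies are useless is harder, because the natural argument is circular. The short key is hidden only if the parties have no usable entanglement, and the entanglement is unusable only if the short key is hidden. The next lemma treats all layers of all copies at once.

\begin{lemma}[Many copies look maximally mixed]\label{lem:hide}
Let $n$ be large and $t\le2^s$. For every measurement whose effects are separable between Alice and Bob, the outcome distributions on $J^{\otimes t}$ and on the maximally mixed state are within total variation distance $2^{-s}$. In particular, this holds for all LOCC measurements.
\end{lemma}
\begin{proof}[Proof outline]
Some outcomes are far more likely under $J^{\otimes t}$ than under $\pi$, since the parties may guess a key. We therefore bound likelihood ratios only from below, which allows us to drop nonnegative contributions from unfavorable long keys. We expand what remains over a set $S$ of data registers and a set $T$ of hiding registers. Terms with $|T|\le b|S|$ are small for most long keys by Lemma~\ref{lem:scramble}, and Lemma~\ref{lem:lock} shows that Bob's effect cannot favor the other keys. Terms with $|T|>b|S|$ are small on average over outcomes, by partial transposition. The end matter contains the details.
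\end{proof}

\begin{theorem}[Unconditional capacity separation]\label{thm:main}
Let $n$ be large, and let $s$ and the even integer $p$ satisfy Eq.~\eqref{eq:range}. The channel $\Phi_n$ has $n$ input and $O(pn)$ output qubits, is efficiently Choi-stretchable, and has a circuit computable from $(n,s,p)$ in time $\poly(n)$. It satisfies
\begin{align}\label{eq:mainrate}
\Qtw(\Phi_n)\ge\frac{p}{2p+2}\,n-O(s\sqrt n).
\end{align}
Every LOCC protocol with at most $2^s$ uses of $\Phi_n$, whatever its complexity, produces $\phi_M$ with fidelity at most
\begin{align}\label{eq:mainfid}
1/M+2^{1-s}\qquad\text{for all }M\ge2.
\end{align}
In particular, for $p=2\lceil\sqrt n\,\rceil$ and $s=\lceil\log^2n\rceil$,
\begin{align}\label{eq:mainsep}
\cQtw(\Phi_n)\simeq0,\quad \Qtw(\Phi_n)\ge\frac n2-O(\sqrt n\log^2n).
\end{align}
\end{theorem}
\begin{proof}
The output has $a+\kappa h+4v+2n=O(pn)$ qubits. Efficiency and stretchability follow from Lemmas~\ref{lem:flag}--\ref{lem:lock}. Equation~\eqref{eq:mainrate} follows from Lemma~\ref{lem:rate} and Eq.~\eqref{eq:params}.

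By Lemma~\ref{lem:flag}, an adaptive protocol with $t$ uses is an LOCC map on $J^{\otimes t}$. Append the LOCC test that applies a random $U\otimes\overline U$ to the output, measures both sides in the computational basis, and accepts if the results agree. An output of fidelity $f$ with $\phi_M$ is accepted with probability $(1+Mf)/(M+1)$. On the maximally mixed input the output is separable, so its fidelity is at most $1/M$. Lemma~\ref{lem:hide} then gives $f\le1/M+2^{-s}(M+1)/M$ on $J^{\otimes t}$, which proves Eq.~\eqref{eq:mainfid}. For $s=\lceil\log^2n\rceil$, the number $2^s$ eventually exceeds every polynomial, and Eq.~\eqref{eq:mainsep} follows.
\end{proof}

Other parameters are also useful. For $0<\delta<1/2$, the choice $s=\lceil n^{1/2-\delta}\rceil$ keeps the capacity above $n/2-O(n^{1-\delta})$ and rules out $2^{n^{1/2-\delta}}$ uses. The choice $p=2$ gives capacity at least $n/3-o(n)$ with $O(n)$ output qubits. Padding the input with discarded qubits then yields a channel from $N$ to $N$ qubits with capacity $\Omega(N)$ and computational capacity zero. Likewise, $J$ is then an efficiently preparable state on $\Theta(n)$ qubits with $E_D=\Omega(n)$, from which polynomially many copies give no good ebit.

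Secret key is equally out of reach. On a maximally mixed input, the output bits of Alice and Bob are independent given the public transcript. Let an eavesdropper guess the likelier value of Alice's bit. The probability that both bits differ from her guess is then at most the probability that they disagree. For an ideal key these probabilities are $1/2$ and $0$. By Lemma~\ref{lem:hide}, a key bit made from $2^s$ uses therefore has error at least $1/4-2^{-s}$.

A single noiseless qubit changes the picture. Used alongside the channel of Eq.~\eqref{eq:mainsep}, it supplies the first $\kappa h$ ebits within $n$ uses, after which the protocol of Lemma~\ref{lem:rate} is efficient. Thus
\begin{align}
\cQtw(\Phi_n\otimes\id_2)\gtrsim \frac n2-O(\sqrt n\log^2n),
\end{align}
although the two factors have computational capacities zero and one.

There is no conflict with the equivalence between pseudoentanglement and EFI pairs~\cite{Ryzov}. An observer who holds both halves of $J$ can run the protocol of Lemma~\ref{lem:rate} and verify its entanglement efficiently. Only separated parties are deceived, and that is enough to make the capacity vanish.
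\smallskip

{\bf A threshold at half of the input.}
We finally ask whether the unconditional separation can be pushed beyond $n/2$. An \emph{EFI pair}~\cite{BCQ} consists of two sequences of states of polynomial complexity whose trace distance is at least $1/\poly(n)$ for all large $n$, but which circuits of polynomial size distinguish only with negligible advantage. In keeping with our model, both the preparation and the distinguisher may be nonuniform. Quantum-secure one-way functions imply EFI pairs, and the converse is not known.

\begin{theorem}[The assumption needed above one half]\label{thm:threshold}
Consider efficiently Choi-stretchable channels $\Xi_n$ of polynomial complexity with $n$ input qubits, $\poly(n)$ output qubits and $\cQtw(\Xi_n)\simeq0$. The following are equivalent.
\begin{enumerate}
\item[(a)] EFI pairs exist.
\item[(b)] Some such channel has $\Qtw(\Xi_n)\ge n-2^{-n}$ for all large $n$.
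\item[(c)] Some such channel has $\Qtw(\Xi_n)\ge n/2+n^{-c}$ for a constant $c>0$ and all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof outline]
Given an EFI pair, we dephase each qubit and encode the phase error in an EFI state, as in the construction of Goul\~ao and Elkouss~\cite{GE}. Conversely, a capacity above $n/2$ forces the Choi state to have positive coherent information. Polynomially many uses then give a state from which an unbounded Bob could decode $n$ ebits. From this state we build a candidate EFI pair, in the spirit of Brakerski's work on radiation decoding~\cite{Brakerski}. A Goldreich--Levin type argument~\cite{AC} turns any distinguisher for the pair into an efficient protocol of non-negligible rate. The end matter contains the details.
\end{proof}

{\bf Outlook.}
Two different obstacles can make the computational capacity of an efficient channel vanish. One is the number of channel uses, which can conceal almost half of the input unconditionally. The other is computational hardness, which for efficiently Choi-stretchable channels conceals noticeably more exactly when EFI pairs exist. We have not settled the window of width $O(\sqrt n\log^2n)$ between the two regimes. It also remains open whether the fraction one half can be reached with equal input and output sizes, and whether the required number of uses can be raised to $2^{\Omega(n)}$.

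\begin{thebibliography}{99}
\bibitem{BDSW} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).
\bibitem{ABV} R.~Arnon-Friedman, Z.~Brakerski, and T.~Vidick, \emph{Computational entanglement theory}, arXiv:2310.02783.
\bibitem{Leone} L.~Leone, J.~Rizzo, J.~Eisert, and S.~Jerbi, \emph{Entanglement theory with limited computational resources}, arXiv:2502.12284.
\bibitem{Meyer} J.~J. Meyer, J.~Rizzo, A.~Raza, L.~Leone, S.~Jerbi, and J.~Eisert, \emph{The computational two-way quantum capacity}, arXiv:2601.15393.
\bibitem{Utsumi} T.~Utsumi, J.~Rizzo, R.~Takagi, and L.~Leone, \emph{Computational entanglement distillation beyond pure states: efficient protocols and fundamental limitations}, arXiv:2610.06787.
\bibitem{GE} M.~Goul\~ao and D.~Elkouss, \emph{Pseudo-entanglement is necessary for EFI pairs}, arXiv:2406.06881.
\bibitem{Ryzov} I.~Ryzov, M.~Goul\~ao, F.~Loulidi, and D.~Elkouss, \emph{Computational cryptography from pseudoentanglement}, arXiv:2609.29917.
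\bibitem{BCQ} Z.~Brakerski, R.~Canetti, and L.~Qian, \emph{On the computational hardness needed for quantum cryptography}, ITCS 2023, arXiv:2209.04101.
\bibitem{Brakerski} Z.~Brakerski, \emph{Black-hole radiation decoding is quantum cryptography}, CRYPTO 2023.
\bibitem{Bostanci} J.~Bostanci, Y.~Efron, T.~Metger, A.~Poremba, L.~Qian, and H.~Yuen, \emph{Unitary complexity and the Uhlmann transformation problem}, arXiv:2306.13073.
\bibitem{DLT} D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).
\bibitem{EW} T.~Eggeling and R.~F. Werner, Phys. Rev. Lett. \textbf{89}, 097905 (2002).
\bibitem{DHLST} D.~P. DiVincenzo, M.~Horodecki, D.~W. Leung, J.~A. Smolin, and B.~M. Terhal, Phys. Rev. Lett. \textbf{92}, 067902 (2004).
\bibitem{FHS} O.~Fawzi, P.~Hayden, and P.~Sen, J. ACM \textbf{60}, 44 (2013).
\bibitem{BDSS} C.~H. Bennett, I.~Devetak, P.~W. Shor, and J.~A. Smolin, Phys. Rev. Lett. \textbf{96}, 150502 (2006).
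\bibitem{SS} G.~Smith and J.~A. Smolin, Phys. Rev. Lett. \textbf{103}, 120503 (2009).
\bibitem{BBPSSW} C.~H. Bennett, G.~Brassard, S.~Popescu, B.~Schumacher, J.~A. Smolin, and W.~K. Wootters, Phys. Rev. Lett. \textbf{76}, 722 (1996).
\bibitem{PS} A.~Philip and A.~Streltsov, \emph{Robustness of quantum data hiding against entangled catalysts and memory}, arXiv:2511.04408.
\bibitem{Cubitt} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk, Nat. Commun. \textbf{6}, 6739 (2015).
\bibitem{Locking} \emph{Locking two-way distillable entanglement and the secret key rate with one classical bit}, arXiv:2612.26590.
\bibitem{PLOB} S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi, Nat. Commun. \textbf{8}, 15043 (2017).
\bibitem{HH} M.~Horodecki and P.~Horodecki, Phys. Rev. A \textbf{59}, 4206 (1999).
\bibitem{AC} M.~Adcock and R.~Cleve, \emph{A quantum Goldreich--Levin theorem with cryptographic applications}, STACS 2002.
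\bibitem{OSP} R.~O'Donnell, R.~A. Servedio, and P.~Paredes, \emph{Explicit orthogonal and unitary designs}, FOCS 2023, arXiv:2310.13597.
\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan, J. ACM \textbf{56}, 20 (2009).
\bibitem{CW} M.~Christandl and A.~Winter, J. Math. Phys. \textbf{45}, 829 (2004).
\bibitem{TCR} M.~Tomamichel, R.~Colbeck, and R.~Renner, IEEE Trans. Inf. Theory \textbf{55}, 5840 (2009).
\bibitem{DBWR} F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner, Commun. Math. Phys. \textbf{328}, 251 (2014).
\bibitem{TGW} M.~Takeoka, S.~Guha, and M.~M. Wilde, IEEE Trans. Inf. Theory \textbf{60}, 4987 (2014).
\end{thebibliography}

\clearpage
\appendix
\section{End Matter}

\begin{proof}[Proof of Lemma~\ref{lem:scramble}]
We use the following result~\cite[Theorem~1.1]{OSP}. For all $q$, $p$ and $\epsilon$ there are $q$-qubit circuits $U_K$, computable in time $\poly(q,p,\log(1/\epsilon))$ from a seed $K$ of $O(qp+\log(1/\epsilon))$ bits, such that $\E_K\,U_K^{\otimes p}\otimes\overline U_K^{\otimes p}$ is within $\epsilon$ of its Haar value in operator norm. Take $q=a+r$ and $\epsilon=(DR)^{-p}$.

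Let $C$ denote the cyclic shift of $p$ copies of a system, and define the operator
\begin{align}
W=\E_K\,(\Delta_K^\dagger)^{\otimes p}[C]
\end{align}
on $A^{\otimes p}$. Let $N$ be the Hermitian operator whose norm appears in the lemma. Since $\Tr N^p=\Tr[CN^{\otimes p}]$ and the keys are independent,
\begin{align}
\begin{split}
\E\Tr N^p&=D^{pu}\Tr\big[\alpha^{\otimes p}\big((W^{\mathsf T})^{\otimes u}\otimes C\big)\big]\\
&\le\big(D^p\|W\|_\infty\big)^u .
\end{split}
\end{align}
In the first line we moved the transposition onto $W$, and the remaining $C$ acts on the further system. As $p$ is even, $\E\|N\|_\infty\le(\E\Tr N^p)^{1/p}$. It therefore suffices to show
\begin{align}\label{eq:Wgoal}
\|W\|_\infty\le(4p)^pD\,(DR)^{-p/2}.
\end{align}

Let $\Delta$ be the map $\Delta_K$ with $U_K$ replaced by $\I$, and put $W_0=(\Delta^\dagger)^{\otimes p}[C]$. Then $W$ is the twirl of $W_0$ over the $U_K$. Let $W_{\rm H}$ be its Haar twirl. Because $\Delta$ is a difference of two channels, $\|W_0\|_\infty\le2^p$. Hence
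\begin{align}\label{eq:designerr}
\|W-W_{\rm H}\|_\infty\le\epsilon\|W_0\|_2\le2^p(DR)^{-p/2}.
\end{align}

By Schur--Weyl duality, $W_{\rm H}=\sum_{\sigma\in S_p}c_\sigma P_\sigma$, where $P_\sigma$ permutes the $p$ copies. Write $\#\sigma$ for the number of cycles of $\sigma$. The normalized Gram matrix of the $P_\sigma$ has entries $(DR)^{\#(\sigma^{-1}\tau)-p}$. Its diagonal entries are one, and the other entries of each column sum to
\begin{align}
\prod_{i=1}^{p-1}\Big(1+\frac i{DR}\Big)-1\le e^{1/4}-1\le\frac12 .
\end{align}
Since $\Tr[P_\sigma W_{\rm H}]=\Tr[P_\sigma W_0]$, it follows that
\begin{align}\label{eq:gram}
\|W_{\rm H}\|_\infty\le\sum_\sigma|c_\sigma|\le\frac2{(DR)^p}\sum_\sigma|\Tr[P_\sigma W_0]| .
\end{align}

Now $\Tr[P_\sigma W_0]=\Tr[C\Delta^{\otimes p}[P_\sigma]]$. This vanishes if $\sigma$ has a fixed point, because $\Delta[\I]=0$. Otherwise $\#\sigma\le p/2$. Expanding $\Delta^{\otimes p}$ shows that the trace equals
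\begin{align}\label{eq:expand}
R^{\#\sigma}\sum_{V\subseteq[p]}(-D)^{-|V|}\Tr\big[(\Tr_VC)(\Tr_VP_\sigma)\big],
\end{align}
where all operators now act on $Q^{\otimes p}$.

Suppose that $V\ne[p]$ contains exactly $e$ whole cycles of $\sigma$, so that $e\le|V|$. Then $\Tr_VC=P_\gamma$ for a full cycle $\gamma$ on the other $p-|V|$ points, and $\Tr_VP_\sigma=D^eP_{\sigma'}$ with $\#\sigma'=\#\sigma-e$. The triangle inequality for the transposition distance gives $\#(\gamma\sigma')+\#\sigma'\le p-|V|+1$. The summand thus has modulus at most
\begin{align}
D^{p+1-\#\sigma-2(|V|-e)}\le D^{p+1-\#\sigma}.
\end{align}
For $V=[p]$ its modulus is $D^{1-p+\#\sigma}$, which obeys the same final bound. As $R\ge D$, expression~\eqref{eq:expand} is at most $2^pD^{p+1}(R/D)^{p/2}$ in modulus. Equation~\eqref{eq:gram} now gives
\begin{align}
\|W_{\rm H}\|_\infty\le2\,p!\,2^pD\,(DR)^{-p/2}.
\end{align}
Adding Eq.~\eqref{eq:designerr} and using $3\,p!\le(2p)^p$ proves Eq.~\eqref{eq:Wgoal}.
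\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Put $w=2v$ and identify $\{0,1\}^w$ linearly with the field $\mathrm{GF}(2^w)$, whose trace to $\mathrm{GF}(2)$ we denote by $\mathrm{tr}$. Regard strings $j\in\{0,1\}^{3s}$ as distinct field elements. For $x\in\{0,1\}^{2w}$, let
\begin{align}
\ket{\chi_{j,x}}=2^{-w}\sum_{u,u'}(-1)^{\mathrm{tr}(juu')+x\cdot(u,u')}\ket{u,u'} .
\end{align}
For each $j$ these vectors form an orthonormal basis, obtained from the computational basis by Hadamard gates and an efficient diagonal sign. Vectors with different $j$ have overlap of modulus $2^{-w}$, because in their inner product the sum over $u'$ is nonzero for exactly one $u$.

Fix a state $\beta$ of $L$, and call $(j,x)$ heavy if $\bra{\chi_{j,x}}\beta\ket{\chi_{j,x}}>2^{1-w}$. Suppose that there are $m$ heavy pairs, and let $\mu\ge2m2^{-w}$ be the sum of their expectation values. Their Gram matrix has norm at most $1+m2^{-w}$. Hence $\mu\le1+\mu/2$, that is, $\mu\le2$.

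Now choose $j$ uniformly and measure in basis $j$. The resulting pair $(j,x)$ is heavy with probability at most $2\cdot2^{-3s}$. Conditioned on its not being heavy, each value has probability at most $2^{1-w}/(2^{3s}-2)\le2^{-w}$. So $(j,x)$ is within $2\cdot2^{-3s}$ of a source of min-entropy at least $w$.

By Ref.~\cite[Theorem~1.5]{GUV}, there is an efficient function $\mathrm{Ext}$ with a uniform seed $z$ of $O(s+\log v)$ bits that maps every source of length $3s+2w$ and min-entropy at least $w$ to $w/2=v$ bits within $2^{-3s}$ of uniform. Define
\begin{align}
y=(j,z),\quad \psi_{y,x}=\chi_{j,x},\quad K(y,x)=\mathrm{Ext}(j,x;z).
\end{align}
For every $\beta$, the key $K(y,x)$ is then within $3\cdot2^{-3s}$ of uniform.

For $t$ registers, measure them in order. Conditioned on all earlier bases and outcomes, $L_i$ is in some state that does not depend on $y_i$. The single-register bound applies at each step, and the errors add.
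\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We may take $t=2^s$.

\emph{The Choi state.} Let $F_j$ swap $G_j$ and $H_j$. A Bell vector $(\I\otimes P)\ket{\phi_d}$ is symmetric if $P$ has an even number of $Y$ factors and antisymmetric otherwise. Summing over the Pauli operators of parity $e$ therefore gives
\begin{align}\label{eq:werner}
\frac1{d^2}\sum_{P\text{ of parity }e}(\I\otimes P)\phi_d(\I\otimes P)=\frac{\I+(-1)^eF_j}{2d^2}.
\end{align}
Let $\Theta_y$ be the tensor product over $j$ of $\I\pm F_j$, with signs given by the bits of $y$. Define $\Omega_K$ on $AQ$ by $\I+\Omega_K=D^2R\,J_{\Lambda_K}$. If $\hat J$ is $J$ multiplied by its total dimension, then
\begin{align}\label{eq:Jhat}
\hat J=\E_y\sum_x\Theta_y\otimes\psi_{y,x}\otimes\big(\I+\Omega_{K(y,x)}\big).
\end{align}
Here $y$ is uniform, $\psi_{y,x}$ denotes the projector, and every summand is positive semidefinite.

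Let $\Gamma$ be the transposition of all of Alice's registers. We need three facts:
\begin{align}
\Tr_A[(X\otimes\I)\Omega_K]&=D\,\Delta_K[X^{\mathsf T}],\label{eq:fact1}\\
\|\Omega_K^\Gamma\|_\infty\le2D,\qquad F_j^\Gamma&=d\,\phi_d\ge0.\label{eq:fact2}
\end{align}
The first is the Choi correspondence. For the second, Eq.~\eqref{eq:choiK} shows that $\I+\Omega_K^\Gamma$ is $D$ times a unitary. The third is standard.

\emph{Likelihood ratios.} Refining the measurement, we may assume that its effects are proportional to product states $\alpha_m\otimes\beta_m$. It is enough to treat finitely many outcomes $m$, since total variation distance is attained by a two-outcome coarse-graining. Let $\mu_m$ be the probability of $m$ on the maximally mixed state. Then
\begin{align}\label{eq:complete}
\sum_m\mu_m\,\alpha_m\otimes\beta_m=\pi .
\end{align}
The probability of $m$ on $J^{\otimes t}$ is $\mu_mf_m$, where $f_m=\Tr[(\alpha_m\otimes\beta_m)\hat J^{\otimes t}]$. The distance to be bounded is
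\begin{align}\label{eq:tv}
\sum_m\mu_m\max\{1-f_m,0\}.
\end{align}

Fix $m$ and write $\alpha,\beta$ for $\alpha_m,\beta_m$. Let $\by$, $\bx$ and $\bK=\bK(\by,\bx)$ collect the variables of the $t$ copies. For $S\subseteq[t]$ and $T\subseteq[t]\times[\kappa]$, let $\Omega_S=\bigotimes_{i\in S}\Omega_{K_i}$, and let $F_T$ be the product of the swaps indexed by $T$. Identity factors are implicit. Put
\begin{align}
\zeta_{S,T}(\by,\bx)=\Tr\big[(\alpha\otimes\beta)(F_T\otimes\psi_{\by,\bx}\otimes\Omega_S)\big].
\end{align}
The term $\zeta_0:=\zeta_{\emptyset,\emptyset}=\Tr[\beta\,\psi_{\by,\bx}]$ is the probability of $\bx$ when the lock registers of $\beta$ are measured in the bases $\by$. By positivity in Eq.~\eqref{eq:Jhat}, any set $\mathcal G$ of key tuples satisfies
\begin{align}\label{eq:drop}
f_m\ge\E_{\by}\sum_{\bx:\,\bK\in\mathcal G}\Big(\zeta_0-\sum_{(S,T)\ne(\emptyset,\emptyset)}|\zeta_{S,T}|\Big).
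\end{align}
Each pair in the inner sum has either $S\ne\emptyset$ and $|T|\le b|S|$, or $|T|>b|S|$.

\emph{Terms with $S\neq\emptyset$ and $|T|\le b|S|$.} Define a Hermitian operator on Bob's registers $H_TQ_S$ by
\begin{align}
N_{S,T}(\bK)=\Tr_{\rm Alice}\big[(\alpha\otimes\I)(F_T\otimes\Omega_S)\big].
\end{align}
Then $\zeta_{S,T}=\Tr[\beta(\psi_{\by,\bx}\otimes N_{S,T})]$, and so
\begin{align}\label{eq:typeI}
|\zeta_{S,T}|\le\|N_{S,T}(\bK)\|_\infty\,\zeta_0 .
\end{align}
Tracing against $F_T$ only renames $G_T$ as $H_T$. By Eq.~\eqref{eq:fact1}, $N_{S,T}$ is thus the operator of Lemma~\ref{lem:scramble} for the marginal of $\alpha$ on $A_SG_T$. Let
\begin{align}
\nu(\bK)=\sum_{S\ne\emptyset}\ \sum_{|T|\le b|S|}\|N_{S,T}(\bK)\|_\infty .
\end{align}
There are at most $t^u$ sets $S$ of size $u$. Since $\kappa<n\le2^s$, there are at most $(\kappa t+1)^{bu}\le2^{2sbu}$ sets $T$ of size at most $bu$. For uniform $\bK$, Eq.~\eqref{eq:eta} and $b\ge9$ give
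\begin{align}
\E\,\nu(\bK)\le\sum_{u\ge1}\big(2^{2+2s-sb}\big)^u\le2^{-4s}.
\end{align}
We choose $\mathcal G=\{\bK:\nu(\bK)\le4^{-s}\}$, a set that depends only on $\alpha$. By Markov's inequality, a uniform $\bK$ lies outside it with probability at most $4^{-s}$. Lemma~\ref{lem:lock}, applied to the marginal of $\beta$ on the lock registers, gives
\begin{align}\label{eq:good}
\E_{\by}\sum_{\bx:\,\bK\in\mathcal G}\zeta_0\ge1-4^{-s}-3t\,2^{-3s}=1-4\cdot4^{-s}.
\end{align}

\emph{Terms with $|T|>b|S|$.} Transposing Alice's registers,
\begin{align}
\zeta_{S,T}=\Tr\big[(\alpha^{\mathsf T}\otimes\beta)(F_T^\Gamma\otimes\psi_{\by,\bx}\otimes\Omega_S^\Gamma)\big].
\end{align}
Both $\alpha^{\mathsf T}\otimes\beta$ and $F_T^\Gamma\otimes\psi_{\by,\bx}$ are positive semidefinite. We may therefore replace $\Omega_S^\Gamma$ by its norm, using Eq.~\eqref{eq:fact2}, and transpose back:
\begin{align}
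|\zeta_{S,T}|\le(2D)^{|S|}\Tr\big[(\alpha\otimes\beta)(F_T\otimes\psi_{\by,\bx})\big].
\end{align}
The right-hand side is nonnegative, so we may sum it over all $\bx$ and use $\sum_{\bx}\psi_{\by,\bx}=\I$. These terms thus subtract at most
\begin{align}
e_m=\sum_S\sum_{|T|>b|S|}(2D)^{|S|}\Tr[(\alpha_m\otimes\beta_m)F_T]\ge0
\end{align}
in Eq.~\eqref{eq:drop}. By Eq.~\eqref{eq:complete}, the trace averages over $m$ to $\Tr[\pi F_T]=d^{-|T|}$. We have $\kappa t/d\le2^{2s-4b}\le4^{-b}$ and $2Dt\,4^{-b^2}\le2^{1+n/2+s-2n}\le1/2$. Hence
\begin{align}\label{eq:typeII}
\begin{split}
\sum_m\mu_me_m&\le\sum_{u\ge0}(2Dt)^u\sum_{i>bu}4^{-bi}\\
&\le2\cdot4^{-b}\sum_{u\ge0}\big(2Dt\,4^{-b^2}\big)^u\le4\cdot4^{-s}.
\end{split}
\end{align}

\emph{Conclusion.} Equations~\eqref{eq:drop}, \eqref{eq:typeI} and \eqref{eq:good} yield
\begin{align}
f_m\ge(1-4^{-s})(1-4\cdot4^{-s})-e_m\ge1-5\cdot4^{-s}-e_m .
\end{align}
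By Eq.~\eqref{eq:typeII}, the distance~\eqref{eq:tv} is at most $9\cdot4^{-s}\le2^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Clearly (b) implies (c).

\emph{(a) implies (b).} Let $\xi_0,\xi_1$ be an EFI pair. After replacing each state by polynomially many copies, some measurement identifies either state with error at most $2^{-4n}$. Indistinguishability is preserved by a hybrid argument. Define
\begin{align}
\Psi[\rho]=2^{-n}\sum_{x\in\{0,1\}^n}Z^x\rho Z^x\otimes\xi_{x_1}\otimes\dots\otimes\xi_{x_n}
\end{align}
and $\Xi_n=\Psi^\sharp$. By measuring the EFI states and correcting the phases, Bob turns $J_\Psi$ into $n$ ebits with independent phase errors of probability at most $2^{-4n}$. The binary entropy of such an error is at most $2\cdot2^{-2n}$. Hashing~\cite{BDSW} and Lemma~\ref{lem:flag} give $\Qtw(\Xi_n)\ge n-2n\,2^{-2n}\ge n-2^{-n}$.

Replacing each $\xi_{x_i}$ by $\xi_0$ makes $J_\Psi$ separable. By another hybrid argument, efficient circuits notice this replacement in polynomially many copies only with negligible advantage. By Lemma~\ref{lem:flag}, an efficient protocol followed by the projection onto $\phi_2$ is such a circuit. Its fidelity thus exceeds $1/2$ at most negligibly, and $\cQtw(\Xi_n)\simeq0$.

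\emph{(c) implies (a).} We proceed in four steps.

\emph{Step 1: a decodable state.} Let the Choi state of $\Xi_n$ live on $AB$, with purifying system $E$. Distillable entanglement is at most half the mutual information~\cite{CW}, so
\begin{align}
n+2n^{-c}\le2\Qtw(\Xi_n)\le I(A:B)\le n+H(A|E).
\end{align}
Fix $\epsilon=1/100$. The asymptotic equipartition property~\cite{TCR} states, for an $n$-qubit system $A$ and $t$ above a constant, that
\begin{align}
H_{\min}^\epsilon(A^t|E^t)\ge tH(A|E)-O(n\sqrt t).
\end{align}
The right-hand side exceeds $3n$ for some $t=\poly(n)$.

Let Alice apply a random Clifford operation to $A^t$, keep $n$ qubits $A_0$, measure the rest, and send Bob the outcome $X$. The decoupling theorem~\cite{DBWR}, which holds for any unitary 2-design, bounds the resulting state $\omega$ by
\begin{align}
\begin{split}
&\E\,\|\omega_{A_0XE^t}-\pi_{A_0X}\otimes\omega_{E^t}\|_1\\
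&\qquad\le2^{(n-H_{\min}^\epsilon(A^t|E^t))/2}+12\epsilon\le1/4
\end{split}
\end{align}
for large $n$. Fix a Clifford operation that meets this bound. Let $B_0$ consist of $B^t$ and Bob's copy of $X$, so that $B_0$ purifies $\omega_{A_0XE^t}$. By Uhlmann's theorem, some channel on $B_0$ turns $\omega=\omega_{A_0B_0}$ into a state of fidelity at least $(7/8)^2>3/4$ with $\phi=\phi_{2^n}$. This decoder may be inefficient. The state $\omega$ itself has polynomial complexity, and efficient LOCC prepares it from $t$ channel uses.

\emph{Step 2: a candidate pair.} Choose $P$ uniformly among the $4^n$ Hermitian Pauli operators and measure it on $A_0$, with outcome $(-1)^o$. For $e\in\{0,1\}$, let $\xi_e$ be the state of $(P,o\oplus e,B_0)$. Both states have polynomial complexity. To tell them apart, apply the decoder, measure $P^{\mathsf T}$, and multiply the result by $(-1)^{o\oplus e}$. Since $\E_P\,P\otimes P^{\mathsf T}=\phi$, the expectation is $(-1)^e$ times the fidelity of the decoder. The trace distance of $\xi_0$ and $\xi_1$ is therefore at least $3/4$.

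Suppose that they are not an EFI pair. Then circuits of polynomial size distinguish them with advantage $\delta\ge n^{-c'}$, for a positive integer $c'$ and all $n$ in an infinite set $\mathcal I$.

\emph{Step 3: an efficient weak decoder.} Let $M_{P,o}$ be the accepting effect of the distinguisher on $B_0$ when its classical input is $(P,o)$. After exchanging its answers if necessary,
\begin{align}
\delta=\E_P\Tr\big[\omega\,\big(P\otimes(M_{P,0}-M_{P,1})\big)\big].
\end{align}
Run the distinguisher coherently, apply a sign on rejection, and run it backwards. The compression of this unitary to ancillas in $\ket0$ is $2M_{P,o}-\I$. Now hold $o$ in a further ancilla in $\ket+$ and add the sign $(-1)^o$. This gives efficient unitaries $O_P$, which can be controlled on $P$, whose compression is $M_{P,0}-M_{P,1}$. If $\ket\omega$ purifies $\omega$ and includes the ancillas, then $\bra\omega\E_P\,P\otimes O_P\ket\omega=\delta$.

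Bob prepares a uniform superposition of labels $P$, applies the controlled $O_P$, and maps each label to the corresponding Bell vector on two $n$-qubit registers $B'B''$. He thereby implements the isometry
\begin{align}
V=2^{-n}\sum_P(\I\otimes P)\ket\phi_{B'B''}\otimes O_P .
\end{align}
With $B''$ renamed as $A_0$, the teleportation identity gives
\begin{align}
\bra\phi_{A_0B'}V\ket\omega=\E_P\,(P\otimes O_P)\ket\omega .
\end{align}
This vector has norm at least $\delta$. Hence $A_0B'$ has fidelity at least $\delta^2$ with $\phi$.

\emph{Step 4: a non-negligible rate.} A random bilateral Clifford twirl turns this state into $\lambda\phi+(1-\lambda)\pi$, where $\lambda\ge\delta^2-4^{-n}\ge n^{-2c'}/2$ for large $n\in\mathcal I$. Both parties measure $n-1$ qubits in the computational basis and keep the last pair if their results agree. The component $\phi$ always passes and leaves an ebit. The component $\pi$ passes with probability $2^{1-n}$. The parties make $2n^{2c'+1}$ attempts and keep the first pair that passes. They obtain an ebit except with probability at most $e^{-n}+2n^{2c'+1}2^{1-n}$.

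For a fixed integer $c''$, this procedure followed by teleportation sends one qubit with exponentially small error, using at most $n^{c''}$ channel uses and gates. Repeat it $n^{k-c''}$ times. For all $\epsilon>0$, $\ell\ge2$ and $k\ge c''$, the ratio in Eq.~\eqref{eq:def} is then at least $n^{-c''}$ for all large $n\in\mathcal I$. This lower bound is not negligible and does not depend on $\epsilon$, $\ell$ or $k$. It contradicts $\cQtw(\Xi_n)\simeq0$, so $\xi_0,\xi_1$ is an EFI pair.
\end{proof}

Step 1 also shows that one half is optimal for the bound~\eqref{eq:mainfid} among all channels. The two-way capacity of any channel is at most half the mutual information between reference and output, maximized over pure inputs~\cite{TGW}. If the capacity is at least $n/2+n^{-c}$, Step 1 applies to the maximizing input. Computationally unbounded parties then obtain $\phi_{2^n}$ with fidelity $3/4$ from polynomially many uses.

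\end{document}
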